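\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\minrank}{\mathsf{minrank}}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tight time bounds for the minimum rank of a sign pattern matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One can decide whether a sign pattern matrix with $n$ columns has minimum rank $\le r$ by trying every order type of $n$ vectors in $\R^r$. For $r\le n/2$ this takes time $2^{O(r^2n\log(n/r))}$ per row. We prove that, under the Exponential Time Hypothesis, the exponent is optimal up to an absolute constant factor. This holds for every fixed $r\ge3$, and for ranks that grow regularly with $n$, up to $n/2$. In particular, under this hypothesis rank $3$ needs time $n^{\Omega(n)}$ on matrices with $n$ columns and at most $n^2$ rows, and computing the minimum rank needs time $2^{\Omega(n^3)}$ on matrices with $n$ columns and at most $2^n$ rows.

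This gives the optimal form, in terms of the number of columns, of the NP hardness theorem of Basri et al.\ and of Bhangale and Kopparty.
\end{abstract}

\section{Introduction}

This paper asks how much time is needed to compute the minimum rank of a sign pattern matrix. Basri et al.~\cite{Basri} and Bhangale and Kopparty~\cite{BK} showed that rank $\le2$ can be recognized in polynomial time, while rank $\le 3$ is NP hard. NP hardness leaves room for algorithms far better than exhaustive search, such as one that runs in time $2^{O(n)}$ on matrices with $n$ columns. We rule these out under the Exponential Time Hypothesis (ETH), which states that for some $c>0$, 3SAT on $N$ variables has no $O(2^{cN})$ time algorithm.

A \emph{sign pattern matrix} $S$ has entries in $\{+,-\}$. Its \emph{minimum rank} (or sign rank) $\minrank(S)$ is the least $d$ for which $S$ has a \emph{realization} in $\R^d$: vectors $u_i$ for the rows and $v_j$ for the columns with $\sgn\ip{u_i}{v_j}=S_{ij}$. Throughout, $m$ is the number of rows and logarithms are to base $2$.

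The following results form the background to ours.

\begin{enumerate}
\item The hardness proofs of \cite{Basri,BK} start from stretchability of pseudoline arrangements, which is hard by the work of Mn\"ev~\cite{Mnev} and Shor~\cite{Shor}. The same route shows that rank $\le3$ is complete for the existential theory of the reals; see Alon, Moran and Yehudayoff~\cite{AMY}. Shor's reduction spends at least one pseudoline on each Boolean variable, so it cannot give a lower bound beyond $2^{\Omega(n)}$. We know of no earlier bound beyond this, for any rank.

\item The \emph{order type} of $n$ vectors in $\R^r$ is the list of signs of their $r\times r$ determinants. Goodman and Pollack~\cite{GP} and Alon~\cite{Alon} bounded the number of order types. For $r\le n/2$ it is $2^{O(r^2n\log(n/r))}$, and Renegar's algorithm~\cite{Renegar} lists them within a time bound of the same form.

\item Kunisky and Yu~\cite{KY} showed that the natural encoding of ``$\minrank(S)\le r$'' has no sum-of-squares refutation of degree $2r+1$. For low rank matrix completion over finite fields, an ETH lower bound in terms of treewidth appears in~\cite{TW}.

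\item Cygan et al.~\cite{Cygan} proved $n^{\Omega(n)}$ lower bounds under ETH for graph homomorphism and subgraph isomorphism. We borrow two of their ideas: grouping the vertices of a bounded degree graph according to an auxiliary coloring, and guessing how often each value occurs in order to turn an assignment into a permutation.
\end{enumerate}

\subsection{Results}

Our first theorem concerns the rank at which hardness begins.

\begin{theorem}\label{thm:three}
Assume ETH. There is $c>0$ such that no algorithm decides in time $O(n^{cn})$ whether a sign pattern matrix with $n$ columns and at most $n^2$ rows has minimum rank $\le3$.
\end{theorem}

The second gives the dependence on the rank. Put
\[F(n,r)=r^2n\log(n/r).\]
Call an integer function $r(n)$ \emph{regular} if it is computable in time polynomial in $n$ and, for all large $n$, satisfies $3\le r(n)\le n/2$ and $r(n)\le r(n+1)\le r(n)+1$. Examples are $\lfloor\sqrt n\rfloor$, $\lfloor n/2\rfloor$ and every constant $r\ge3$.

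\begin{theorem}\label{thm:all}
Assume ETH. There is an absolute constant $c>0$ such that, for every regular $r=r(n)$, no algorithm decides in time $2^{cF(n,r)}m^{O(1)}$ whether an $m\times n$ sign pattern matrix has minimum rank $\le r$.
\end{theorem}

Both bounds are matched by exhaustive search. The next statement is a routine consequence of~\cite{Renegar}.

\begin{theorem}\label{thm:algo}
For $1\le r<n$, one can decide whether an $m\times n$ sign pattern matrix has minimum rank $\le r$ in time $m\binom nr^{O(rn)}$. For $r\le n/2$ this is $m\cdot2^{O(F(n,r))}$.
\end{theorem}

Trying every $r$ in Theorem~\ref{thm:algo}, and taking $r=\lfloor n/2\rfloor$ in Theorem~\ref{thm:all}, gives the following.

\begin{cor}
The minimum rank of a sign pattern matrix with $n$ columns and at most $2^n$ rows can be computed in time $2^{O(n^3)}$. Under ETH, it cannot be computed in time $2^{o(n^3)}$.
\end{cor}

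Two remarks:
\begin{enumerate}
\item The column vectors have only $rn$ real coordinates, so one might hope for an exponent that is linear in $r$. Our reductions make each coordinate do the work of $\Omega(r\log(n/r))$ Boolean variables, on average.
\item The hard matrices have many more rows than columns. The bounds are tight in terms of the smaller dimension and the rank. They do not settle the case of square matrices.
\end{enumerate}

\subsection{Proof outline}

Columns are expensive and rows are nearly free. So we store many Boolean variables in each real coordinate, and check constraints with rows alone. The difficulty is that a row must specify a sign for \emph{every} column, although the reduction does not know the satisfying assignment.

In rank $3$, columns are points in the plane and rows are lines. Each variable is a point that moves along a very short arc of a parabola, so almost all signs are known in advance. A line passing close to two moving points and one fixed point checks a quadratic inequality in two variables. But two points determine just one line, so we get only a constant number of inequalities for each pair of variables. This is far too few to express a general constraint over a large domain. We get around this by inverting the assignment: instead of letting a block of Boolean variables choose its value, we let a value choose its block. Different forbidden pairs of values then involve different pairs of variables. An additive layout allows all the inequalities to share $O(n)$ fixed points.

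For large rank, we show that certain unspecified entries can be filled in at an exactly known cost in rank. We then store an integer in each coordinate of a column. A choice of $\Theta(r)$ further columns spells out the digits of a threshold, and a sign in a linear dependency tells whether the integer exceeds that threshold. Rows forbid the unwanted combinations of these signs.

\section{Hardness results}

\subsection{Preliminaries}

We use two standard consequences of the separation theorem.

\begin{fact}[Gordan]\label{f:gordan}
Given finitely many vectors $v_c$ and signs $\sigma_c$, there is $u$ with $\sgn\ip u{v_c}=\sigma_c$ for all $c$ if and only if there is no nonzero dependency $\sum_c y_cv_c=0$ with $\sigma_cy_c\ge0$ for all $c$.
\end{fact}

\begin{fact}\label{f:orthant}
If a finite set meets every open orthant of $\R^k$, then its convex hull contains $0$.
\end{fact}

\paragraph{Padding.} Repeating a column does not change the minimum rank. Replacing each row $s$ by the two rows $(s,+)$ and $(s,-)$ raises it by exactly one. Indeed, one new coordinate suffices. Conversely, in any realization a convex combination of the two row vectors is orthogonal to the new column, so the old matrix is realized in a hyperplane.

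\begin{df}
A \emph{constraint graph} is a simple bipartite graph of maximum degree at most $3$, with a set of forbidden pairs in $\{0,1,2\}^2$ on each edge. It is \emph{satisfiable} if its vertices can be given values in $\{0,1,2\}$ so that no edge receives a forbidden pair.
\end{df}

\begin{fact}\label{f:eth}
Under ETH, there is $c_0>0$ such that satisfiability of constraint graphs with $N$ vertices cannot be decided in time $O(2^{c_0N})$.
\end{fact}

This follows from the sparsification lemma~\cite{IPZ}. Given a 3CNF with linearly many clauses, give each occurrence of a variable its own copy, and tie the copies together by a cycle of implications. Take the incidence graph of clauses and variables, and let the value of a clause name a true literal in it.

\subsection{Proof of Theorem~\ref{thm:three}}

We first pass to a system of quadratic inequalities of a shape that can be drawn in the plane.

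\begin{df}
Let $I=[D]^4\times[2T]$, $n=|I|$ and $\Lambda=D^5$, where $D^7\le n$. A \emph{layered system} of size $n$ has variables $x_i,y_i$ for $i\in I$. Each variable has a \emph{weight}, either $1$ or $-\Lambda$. The constraints come in seven \emph{layers}. A layer specifies weights $\lambda,\mu$, a coordinate $k\in[4]$, a shift $\alpha\in\{0,\frac12\}$, a threshold $\theta\in\frac18\mathbb Z\cap[-\Lambda,\Lambda]$, and a set of pairs $(i,j)$ for which $x_i$ has weight $\lambda$ and $y_j$ has weight $\mu$. Writing
\[\Phi_{ij}=\lambda(x_i-j_k-\alpha)^2+\mu(y_j-i_k-\alpha)^2,\]
it requires either $\Phi_{ij}>\theta$ for all its pairs, or $\Phi_{ij}<\theta$ for all its pairs.

A \emph{strong solution} has values in $[D]=\{1,\dots,D\}$ and satisfies every inequality with slack at least $\frac18$. A \emph{weak solution} has real values in $[1-1/\Lambda,\,D+1/\Lambda]$ and violates no inequality by more than $\frac1{16}$.
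\end{df}

\begin{lemma}\label{lem:system}
From a constraint graph with $N$ vertices, $N$ large, one can compute in time $2^{O(n)}$ a list of layered systems of size $n=\Theta(N/\log N)$ with the following properties. If the graph is satisfiable, some system has a strong solution. If some system has a weak solution, the graph is satisfiable.
\end{lemma}

\begin{proof}
Let $D$ be the largest power of $2$ not exceeding $N^{1/9}$. Split the edges into three matchings, by K\H{o}nig's theorem. Let $v^k$ be the partner of the vertex $v$ in the $k$th matching, or a fresh symbol if it has none. Given a coloring $\chi$ of the vertices and symbols by $[D]$, the \emph{type} of $v$ is
\[(\chi(v^1),\chi(v^2),\chi(v^3),\chi(v)).\]
If $\chi$ is uniform and $8$-wise independent, the number of vertices of a given type has mean $N/D^4$. Its variance is at most $10N/D^4$, since at most $10$ vertices lie within distance two of any vertex. By Chebyshev's inequality, some type has more than $2N/D^4$ vertices with probability at most $10D^8/N<1$. Searching a standard $8$-wise independent family of polynomial size, we find a $\chi$ for which no type does.

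Put $L=\lfloor\log_3D\rfloor$ and $T=\lceil2N/(D^4L)\rceil$, so that $n=2D^4T=\Theta(N/\log N)$. On each side of the graph, divide the vertices of each type into $T$ numbered \emph{words}, each an ordered list of at most $L$ vertices. Words may be empty. A \emph{label} is an element of $\{0,1,2\}^L$; placing it on a word gives values to the vertices of that word. There are at most $D$ labels.

For $h\in[D]^3$ and $\tau\in[T]$, the \emph{team} $(h,\tau)$ on a given side consists of $D$ words. Its word in \emph{position} $p\in[D]$ is the $\tau$th word of type $(h,p)$. For every team, guess a multiset of $D$ labels and list it in sorted order. There are at most $4^D$ choices per team, and so at most $4^n$ in all. Each guess gives one system, as follows.

A left team $(h,\tau)$ has $D$ \emph{tokens} $x_{(h,s,\tau)}$ and $D$ \emph{pointers} $y_{(h,p,T+\tau)}$, where $s,p\in[D]$. For a right team, exchange $x$ and $y$. Tokens have weight $1$ and pointers have weight $-\Lambda$. Token $s$ carries the $s$th guessed label, and its intended value is the position on which that label is placed. The intended value of pointer $p$ is the number of the token placed on position $p$.

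For every token $s$ and pointer $p$ of one team, with values $z$ and $w$ respectively, we require
\begin{align}
(z-p-\tfrac12)^2-\Lambda(w-s-\tfrac12)^2&<D^2-\Lambda/4,\label{eq:int}\\
(z-p)^2-\Lambda(w-s)^2&<\tfrac18.\label{eq:imp}
\end{align}
This makes two layers for the left teams and two for the right teams. Next let $k\in[3]$, let $x_i$ be a left token, and let $y_j$ be a right token. Suppose that placing their labels on positions $j_k$ and $i_k$ of their respective teams violates an edge of the $k$th matching. Then we require
\begin{equation}\label{eq:conf}
(x_i-j_k)^2+(y_j-i_k)^2>\tfrac34 .
\end{equation}
These are the other three layers.

Suppose the graph is satisfiable. Label the words according to a satisfying assignment, and consider the correct guess. In each team, match the tokens bijectively to words with their labels, and give the variables their intended values. The left side of \eqref{eq:int} is at most $(D-\frac12)^2-\Lambda/4$. The left side of \eqref{eq:imp} is at most $0$, because $w=s$ implies $z=p$. The left side of \eqref{eq:conf} is a positive integer. So this is a strong solution.

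Now take a weak solution of one of the systems, and consider a pointer $p$ with value $w$. Let $s\in[D]$ be nearest to $w$, and let $d=|w-s|$. If $w\notin[1,D]$ then $d\le1/\Lambda$. Otherwise, \eqref{eq:int} for token $\lfloor w\rfloor$ gives $\Lambda(\frac12-d)^2\ge\Lambda/4-2D^2$. In both cases $d\le4D^2/\Lambda$. By \eqref{eq:imp}, the value $z$ of token $s$ satisfies
\[(z-p)^2\le\tfrac3{16}+16/D<\tfrac14.\]
Place the label of this token on the word in position $p$. Doing this for all pointers gives a value to every vertex.

Let $vv'$ be an edge of the $k$th matching, and let $x_i$ and $y_j$ be the tokens used for the words of $v$ and $v'$. By the definition of types, these words have positions $\chi(v)=j_k$ and $\chi(v')=i_k$. Hence $(x_i-j_k)^2+(y_j-i_k)^2<\frac12$. So \eqref{eq:conf} was not imposed on this pair, and the edge is not violated.
\end{proof}

Our drawing will use exact incidences, which a sign pattern matrix cannot state directly. The next lemma removes them. It is a version of the usual perturbation of constructible configurations~\cite{Mnev,Shor,OM}. Bhangale and Kopparty use the case of a single zero in their algorithm for rank $2$.

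\begin{df}
A \emph{blueprint} is an ordered list of objects, each a \emph{point} or a \emph{line}, with a matrix $G$ over $\{+,-,0\}$ whose rows are the lines and whose columns are the points. Each object has at most two \emph{parents}, which are earlier objects of the other kind, and $G$ is zero on every parent--child pair. The objects of an initial segment are \emph{fixed}: they come with nonzero vectors in $\mathbb Q^3$ that agree with $G$, and the parents of each are linearly independent. Apart from parent--child pairs, $G$ may be zero only on pairs of fixed objects.

A \emph{model} extends the fixed vectors to all objects, so that the inner products have sign matrix $G$ and the parents of each object are independent. A \emph{weak model} assigns arbitrary vectors in $\R^3$ to all objects, including the fixed ones, so that parent--child pairs are orthogonal and all nonzero signs of $G$ are respected.
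\end{df}

\begin{lemma}\label{lem:zeros}
From a blueprint one can compute in polynomial time a sign pattern matrix $S$, with at most four rows per line and four columns per point, with the following properties. If there is a model then $\minrank(S)\le3$. If $\minrank(S)\le3$ then there is a weak model.
\end{lemma}

\begin{proof}
An object $b$ with parents $a_1,\dots,a_k$ gets a copy $b_\sigma$ for each $\sigma\in\{+,-\}^k$. If $b$ is fixed, compute a rational vector $w_{b,\sigma}$ that has sign $\sigma_i$ on $a_i$ and is orthogonal to no fixed object. Let $a$ be an object of the other kind that precedes $b$. The entry of $S$ between any copy of $a$ and $b_\sigma$ is the corresponding entry of $G$ if that is nonzero, and is $\sigma_i$ if $a=a_i$. In the remaining case both objects are fixed, and the entry is $\sgn\ip a{w_{b,\sigma}}$.

Given a model, choose vectors $w_{b,\sigma}$ with sign $\sigma_i$ on $a_i$ for the other objects too. The vectors $b+\epsilon_bw_{b,\sigma}$ realize $S$, provided that the $\epsilon_b>0$ are small and each is much smaller than the next in the list.

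Given a realization of $S$ in $\R^3$, go through the objects in order and assign to each a convex combination of its copies. The copy $b_\sigma$ has sign $\sigma_i$ on every copy of $a_i$, hence on the vector already assigned to $a_i$. By Fact~\ref{f:orthant}, some convex combination of the copies of $b$ is orthogonal to the parents of $b$, and we take this one. Convex combinations preserve the nonzero signs of $G$.
\end{proof}

\begin{lemma}\label{lem:plane}
From a layered system of large size $n$ one can compute in polynomial time a sign pattern matrix $S$, with $O(n)$ columns and $O(n^2)$ rows, with the following properties. If there is a strong solution then $\minrank(S)\le3$. If $\minrank(S)\le3$ then there is a weak solution.
\end{lemma}

\begin{proof}
We build a blueprint and apply Lemma~\ref{lem:zeros}. The point $(X,Y)$ is the vector $(X,Y,1)$. The lines $Y=aX+b$ and $X=\xi$ are $(-a,1,-b)$ and $(1,0,-\xi)$, and the line at infinity is $(0,0,1)$. The points at infinity are $\infty_a=(1,a,0)$ for slope $a$, and $\infty_{\rm v}=(0,1,0)$.

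The drawing depends on a parameter $\delta=n^{-e}$, where $e$ is a large integer constant chosen last. Some objects \emph{move}, that is, they depend on the values of the variables, which range over $[1-1/\Lambda,D+1/\Lambda]$. The \emph{base position} of an object is its position at $\delta=0$.

\medskip\noindent{\bf Step 1: variables and inequalities.}
Number the elements of $I$ by $0,\dots,n-1$ in lexicographic order, and let $t_i$ be the number of $i$ divided by $n^3$. Then $t_i$ is an injective affine function of $i$, and $0\le t_i\le n^{-2}$. A variable $x_i$ of weight $\lambda$ and a variable $y_j$ of weight $\mu$ are represented by the moving vertical lines
\[X=3+t_i+\delta\lambda x_i\qquad\text{and}\qquad X=4+t_j-\delta\mu y_j .\]
Each such \emph{variable line} has the single parent $\infty_{\rm v}$. It also gets two fixed \emph{guards}: the points where it would cross $Y=3$ for the values $1-1/\Lambda$ and $D+1/\Lambda$.

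Consider layer $\ell\in[7]$, with parameters $\lambda,\mu,k,\alpha,\theta$, and write $u=i_k$ and $v=j_k$. On the line of each $x_i$ of weight $\lambda$, and of each $y_j$ of weight $\mu$, put a moving point called a \emph{bead}. The heights of these beads are, respectively,
\begin{align*}
&3+\ell+\delta u+\tfrac{\delta^2}2P_i,& P_i&=\lambda(x_i-\alpha)^2+2\lambda(D-u)x_i+\mu u(u+2\alpha),\\
&3+\ell+\delta(v+D)+\tfrac{\delta^2}2Q_j,& Q_j&=\mu(y_j-\alpha)^2-2\mu(D+v)y_j+\lambda v(v+2\alpha).
\end{align*}
The \emph{post} of a pair $(i,j)$ of the layer is the fixed point
\[\Bigl(\frac{7+t_i+t_j}2,\ \ 3+\ell+\frac{\delta(u+v+D)}2+\frac{\delta^2\theta}4\Bigr).\]
It depends only on the vector $i+j$, so a layer has at most $2^5n$ distinct posts.

The segment joining the two beads has slope $\delta(D+v-u)(1+O(n^{-2}))$. Its midpoint lies $\delta(\lambda x_i-\mu y_j)/2$ to the right of the post. Expanding the squares shows that
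\[P_i+Q_j-2(D+v-u)(\lambda x_i-\mu y_j)=\Phi_{ij}.\]
Therefore the signed height of the segment above the post is
\begin{equation}\label{eq:height}
\tfrac{\delta^2}{4}\bigl(\Phi_{ij}-\theta+O(D^7n^{-2})\bigr)=\tfrac{\delta^2}{4}\bigl(\Phi_{ij}-\theta+o(1)\bigr).
\end{equation}

For each inequality we add a \emph{test line}, with no parents. If the inequality is $\Phi_{ij}>\theta$, then $G$ declares the two beads to be above this line and the post to be below it. Its intended position is the line through the two beads, lowered by $\delta^3$. If the inequality is $\Phi_{ij}<\theta$, the three signs are reversed and the line is raised by $\delta^3$.

\medskip\noindent{\bf Step 2: holding each bead on its parabola.}
Let $Z$ be a bead on the line $V$ of a variable of weight $\omega$. It travels on a parabola $Y-Y_0=\rho(X-X_0)^2$, where $\rho=1/(2\omega)$. The apex $(X_0,Y_0)$ is polynomial in $\delta$ and has the same base position as $Z$. Use the local coordinates $(X-X_0,(Y-Y_0)/\rho)$, and let $\xi$ be the local abscissa of $V$.

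For a parameter $R\ne0$, add the fixed points
\[A=(-R,R^2),\qquad B=(R,R^2),\qquad C=(2R,4R^2),\]
and the fixed lines $J=B\vee C$ and $U=C\vee\infty_{\rm v}$, where $\vee$ denotes the line through two points. Then define moving objects, with the indicated parents, by
\[W=V\cap J,\quad H=W\vee\infty_0,\quad W'=H\cap U,\quad K=A\vee W',\quad Z=K\cap V.\]
Both $W$ and $W'$ have local height $3R\xi-2R^2$. So $K$ has local slope $\xi-R$, and $Z=(\xi,\xi^2)$ as desired. In base position $\xi=0$, and we have
\[W=(0,-2R^2),\qquad W'=(2R,-2R^2),\qquad Z=(0,0),\]
\[J:\ y=3Rx-2R^2,\qquad U:\ x=2R,\qquad H:\ y=-2R^2,\qquad K:\ y=-Rx.\]
Within this gadget, every base incidence that involves a moving object is a parent--child pair.

We choose the parameters $R$ one gadget at a time, working with base positions. Start with all beads, posts, guards and variable lines, and the eight horizontal lines $Y=3,\dots,10$. Require that $A,B,C,W,W'$ avoid all lines already present, except that $W\in V$. Require also that $J,U,H,K$ avoid all points already present, except that $Z\in K$. By the formulas above, each of these $O(n)$ conditions excludes at most two values of $R$. So we can take $|R|\in\{1,\dots,n^2\}/n^2$, with $R$ of the same sign as $\rho$. Then $K$ has slope in $(-1,0)$ in the original coordinates. All finite points introduced so far lie in $[\frac12,13]^2$.

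\medskip\noindent{\bf Step 3: constructing the fixed points.}
Call the guards, the posts and the points $A,B,C$ \emph{targets}. There are $O(n)$ of them. Their coordinates are integer multiples of a common unit $\epsilon$, with $1/\epsilon\le n^{O(1)}$. By Step 2, no target has the same base position as a moving point. Choose an integer $\kappa>26$ that exceeds the absolute value of every finite slope between the base positions of the finite points so far and the origin. We can take $\kappa\le n^{O(1)}$, independently of $\delta$.

The blueprint begins with the parentless points $\infty_0$, $\infty_{\rm v}$, $(0,0)$ and $(-\epsilon,-\epsilon)$. Joins and intersections give the two axes, the line at infinity, the points $(-\epsilon,0)$ and $(0,-\epsilon)$, and then $\infty_{-1}$.

Say that a number $a>0$ is \emph{built} once $(-a,0)$ and $(0,-a)$ have been constructed. If $a$ and $b$ are built, we obtain $(-a,-b)$ from a vertical and a horizontal line. The line of slope $-1$ through this point then builds $a+b$. This is von Staudt addition, and it uses three new points. With $O(n)$ additions we build all numbers $dn^f\epsilon\le26\kappa$ with $d\in[n]$ and $f\ge0$. After that, any positive multiple of $\epsilon$ up to $26\kappa$ takes $O(1)$ additions, by its expansion in base $n$.

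The lines joining the origin to $(-\epsilon,-\kappa\epsilon)$ and $(-\epsilon,-2\kappa\epsilon)$ give $\infty_\kappa$ and $\infty_{2\kappa}$. Each target $(a,b)$ is constructed as the intersection of $(0,b-\kappa a)\vee\infty_\kappa$ and $(0,b-2\kappa a)\vee\infty_{2\kappa}$. Call the lines of slopes $\kappa$ and $2\kappa$ \emph{steep}.

The blueprint lists these objects first, then the lines $J,U$, the variable lines, the moving objects of Step 2, and the test lines. It has $O(n)$ points and $O(n^2)$ lines.

\medskip\noindent{\bf Step 4: the signs are known.}
We have specified $G$ on parent--child pairs, on pairs of fixed objects, and on three entries for each test line. We claim that every other point--line pair has a nonzero sign which is the same for all values of the variables in $[1,D]$, when test lines are in their intended positions. These signs, computed with all variables equal to $1$, complete $G$.

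The base coordinates in Steps 1 and 2 are polynomially bounded rationals with a polynomially bounded common denominator. The actual coordinates differ from them by at most $\delta n^{O(1)}$. None of these bounds depends on $e$, and the same holds for the steep lines. So for large $e$, a nonzero sign in base position persists.

First consider the objects added in Step 3. Each steep line passes through a target or the origin, so in base position it misses all moving points, by the choice of $\kappa$. The other lines miss the open positive quadrant, which contains the moving points. The new finite points lie in $[-26\kappa,0]^2$, which no moving line meets. As for the points at infinity, a line $V$ or $H$ contains only its parent, a line $K$ has slope in $(-1,0)$, and a test line has slope in $(0,1)$.

Among the objects of Steps 1 and 2, two kinds of base incidence remain. The first is between a variable line and its guards, and here the line stays strictly between them. The second is between a test line of layer $\ell$ and the beads and posts of that layer. Replace the coordinate $Y$ by $(Y-3-\ell)/\delta$ and let $\delta\to0$. The beads and posts tend to distinct points, whose heights are multiples of $\frac12$. They form three clusters, each of width at most $n^{-2}$. The test line tends to a line of slope between $\frac12$ and $3D$ through its two beads and its post, one in each cluster. Any other point of a cluster either has the same height as the one on the line and a different abscissa, or differs from it in height by at least $\frac12$. In both cases it is off the line by at least $n^{-O(1)}$, so its sign persists as before. This proves the claim.

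\medskip\noindent{\bf Step 5: correctness.}
Given a strong solution, put all objects in their intended positions. By \eqref{eq:height}, each post is on the declared side of its test lines. By Step 4 we have a model, so $\minrank(S)\le3$.

Conversely, suppose $\minrank(S)\le3$ and take a weak model. The points $\infty_0,\infty_{\rm v},(0,0)$ and the three lines joining them have a positive diagonal matrix of inner products. After a change of basis, all six are therefore positive multiples of their intended vectors. The point $(-\epsilon,-\epsilon)$ then has coordinates of the intended signs, and a further positive diagonal change of basis gives it its intended vector. By induction, every later fixed object is a multiple of its intended vector, since it is orthogonal to two independent parents. The multiple is positive, because $G$ records the signs of its nonzero coordinates.

A variable line is orthogonal to $\infty_{\rm v}$ and separates its guards. So it is vertical, and it defines a value in $[1-1/\Lambda,D+1/\Lambda]$. The same induction shows that the objects of Step 2, and in particular the beads, are in the positions determined by these values. A test line is positive on $\infty_{\rm v}$. So the test for $\Phi_{ij}>\theta$ puts the segment between the beads above the post, and the test for $\Phi_{ij}<\theta$ puts it below. By \eqref{eq:height}, the values form a weak solution.
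\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:three}:}
Lemmas~\ref{lem:system} and~\ref{lem:plane} turn a constraint graph with $N$ vertices, in time $2^{o(N)}$, into a list of matrices with $O(N/\log N)$ columns. The graph is satisfiable if and only if one of them has minimum rank $\le3$. After repeating each column a constant number of times, the number of rows is at most the square of the number of columns. An algorithm as in the theorem would now decide satisfiability in time $2^{O(cN)+o(N)}$. For small $c$ this contradicts Fact~\ref{f:eth}.\qed

\subsection{Proof of Theorem~\ref{thm:all}}

A \emph{partial} sign pattern matrix may also have entries $*$, which place no condition on a realization. The following lemma, which is in the spirit of the Lawrence construction (see~\cite{OM}), removes such entries.

\begin{lemma}\label{lem:fill}
Let $P$ be a partial sign pattern matrix whose columns are divided into $t$ ordered groups. Suppose that in every row, the specified entries in each group form an interval, possibly empty. Then there is an explicit sign pattern matrix $S$, with $2t$ more columns and $4^t$ times as many rows, such that $\minrank(S)=\minrank(P)+2t$.
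\end{lemma}

\begin{proof}
Number the columns of each group $g$ by $1,2,\dots$, and add two new columns $a_g,b_g$. Consider a row of $P$ whose interval in group $g$ is $[p_g,p'_g]$, where $p_g\le p'_g+1$. Make one copy of it for each sign vector $\sigma$ on the $2t$ new columns. In group $g$, this copy has sign $\sigma(a_g)$ on the columns $c>p'_g$, has sign $\sigma(b_g)$ on the columns $c<p_g$, and agrees with $P$ on the rest.

Given a realization of $P$, add two coordinates for each group, and let $a_g,b_g$ be the corresponding unit vectors. Column $c$ of group $g$ gets $(K^c,K^{-c})$ in the coordinates of $g$ and zero in the other new coordinates. The copy of the row gets $(\sigma(a_g)K^{-p'_g-1/2},\sigma(b_g)K^{p_g-1/2})$ in the coordinates of $g$. Their inner product changes by
\[\sigma(a_g)K^{c-p'_g-1/2}+\sigma(b_g)K^{p_g-c-1/2}.\]
As $K\to\infty$, this tends to $0$ inside the interval, and to infinity with the required sign outside it. Hence $\minrank(S)\le\minrank(P)+2t$.

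In a realization of $S$ in $\R^d$, every sign vector occurs on the new columns, so they are independent by Fact~\ref{f:gordan}. By Fact~\ref{f:orthant}, some convex combination of the copies of each row is orthogonal to all the new columns. These combinations have the signs specified by $P$ and lie in a subspace of dimension $d-2t$. Projecting the old columns onto it realizes $P$.
\end{proof}

\begin{lemma}\label{lem:digits}
Let $q\ge1$, $M\ge4$ and $Q=M^q$. Consider variables $X_{p,j}\in\{0,\dots,Q-2\}$ for $p\in[qM]$ and $j\in[q]$, with any set of constraints of the form $(X_{p,j},X_{p',j'})\ne(a,a')$. In time $M^{O(q)}$ one can compute a sign pattern matrix $S$ with $8qM+20q+11$ columns, such that the constraints are satisfiable if and only if $\minrank(S)\le24q+14$.
\end{lemma}

\begin{proof}
We construct a partial matrix $P$. There are four \emph{tracks} $\tau\in[4]$. Each has an \emph{address group} with columns indexed by $[qM]$, and $q$ \emph{digit groups} with columns indexed by $\{0,\dots,M-1\}$. There are also \emph{output} columns $o_{\tau,j}$ for $\tau\in[4]$ and $j\in[q]$, and one more column $z$; each of these is a group by itself. This makes $t=8q+5$ groups and $8qM+4q+1$ columns.

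A \emph{transversal} $\mathcal T$ consists of one column from each group. Reading the digits in base $M$, we identify it with a tuple $(p_\tau,a_\tau)_{\tau\in[4]}$, where $p_\tau\in[qM]$ and $0\le a_\tau<Q$. A sign vector on $\mathcal T$ is \emph{legal} if it is $+$ outside the outputs, and its signs $b_{\tau,j}$ on the outputs satisfy the following for all indices.
\begin{enumerate}
\item[(i)] If $(p_\tau,a_\tau)=(p_{\tau'},a_{\tau'})$, then $b_{\tau,j}=b_{\tau',j}$.
\item[(ii)] If $a_\tau=0$ then $b_{\tau,j}=+$, and if $a_\tau=Q-1$ then $b_{\tau,j}=-$.
\item[(iii)] If $\mathcal T=((p,a),(p,a+1),(p',a'),(p',a'+1))$ and $(X_{p,j},X_{p',j'})\neq(a,a')$ is a constraint, then $(b_{1,j},b_{2,j},b_{3,j'},b_{4,j'})\ne(+,-,+,-)$.
\end{enumerate}
The matrix $P$ has two kinds of rows. All entries not mentioned are $*$.
\begin{itemize}
\item For each transversal, every illegal sign vector on it that is $+$ on $z$ is a row.
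\item Let $\mathcal T$ and $\mathcal T'$ differ in just one group, where they use consecutive columns $c$ and $c'$. Let $o$ be an output of a track that does not contain this group. Every sign vector on $(\mathcal T\cup\mathcal T')\setminus\{o\}$ that is $+$ on both $c$ and $c'$ is a row.
\end{itemize}
Let $S$ be given by Lemma~\ref{lem:fill}. It has $M^{O(q)}$ rows and the stated number of columns. Since $3t-1=24q+14$, it remains to show that the constraints are satisfiable if and only if $\minrank(P)\le t-1$.

Let $X$ be a satisfying assignment. Take a basis of $\R^{t-1}$ consisting of a vector $f_g$ for each address or digit group $g$, and vectors $e_{\tau,j}$. Represent $z$ by $-\sum_gf_g$ and $o_{\tau,j}$ by $-e_{\tau,j}$. In track $\tau$, represent column $p$ of the address group, and column $d$ of the digit group for the place $M^i$, by
\[f_g+\sum_j\bigl(X_{p,j}+\tfrac12\bigr)e_{\tau,j}\qquad\text{and}\qquad f_g-dM^i\sum_je_{\tau,j},\]
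where in each case $g$ is the group of the column. Every transversal $\mathcal T$ spans $\R^{t-1}$. Up to scaling, its only dependency $y^{\mathcal T}$ has coefficient $X_{p_\tau,j}+\frac12-a_\tau$ on $o_{\tau,j}$ and coefficient $1$ on its other columns. This dependency has a legal sign vector. So each row of the first kind can be realized, by Fact~\ref{f:gordan}.

For a row of the second kind, the dependencies on $\mathcal T\cup\mathcal T'$ are spanned by $y^{\mathcal T}$ and $y^{\mathcal T'}$. These have the same nonzero coefficient on $o$. So every dependency that avoids $o$ is a multiple of $y^{\mathcal T}-y^{\mathcal T'}$, which has opposite signs on $c$ and $c'$. Fact~\ref{f:gordan} applies again.

Conversely, take a realization of $P$ in $\R^{t-1}$. Its inequalities are strict, so we may perturb it until every $t-1$ columns are independent. Each transversal $\mathcal T$ then has a unique dependency $y^{\mathcal T}$ with coefficient $1$ on $z$, and none of its coefficients is zero. By Fact~\ref{f:gordan} its sign vector is not a row of $P$, so it is legal.

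Let $\mathcal T,\mathcal T',o$ be as in a row of the second kind. If $y^{\mathcal T}$ and $y^{\mathcal T'}$ had opposite signs on $o$, a positive combination of them would vanish on $o$ and be positive on $c$ and $c'$. Some row of the second kind would then contradict Fact~\ref{f:gordan}. So the two signs agree. Changing one column at a time, we see that the sign of $y^{\mathcal T}$ on $o_{\tau,j}$ depends on $\mathcal T$ only through $(p_\tau,a_\tau)$. By (i), it is the same function $\beta_j(p_\tau,a_\tau)$ in all four tracks.

By (ii), for each $p$ and $j$ there is an $a$ with $\beta_j(p,a)=+$ and $\beta_j(p,a+1)=-$. Let $X_{p,j}$ be such an $a$. By (iii), $X$ satisfies every constraint.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:all}:}
We claim that there is an absolute constant $\gamma>0$ such that the following holds for all large $n$ and all $3\le r\le n/2$. From a constraint graph with at most $\gamma F(n,r)$ vertices one can compute, in time $2^{O(n)}$, a list of matrices with $n$ columns, one of which has minimum rank $\le r$ if and only if the graph is satisfiable.

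If $r<38$, then $F(n,r)=\Theta(n\log n)$. Add isolated vertices until there are $\lfloor\gamma F(n,r)\rfloor$ vertices. For small $\gamma$, Lemmas~\ref{lem:system} and~\ref{lem:plane} give matrices with at most $n/2$ columns. Padding raises the rank threshold from $3$ to $r$ and the number of columns to $n$.

If $r\ge38$, put $q=\lfloor r/38\rfloor$ and $M=\lfloor n/(16q)\rfloor\ge\max(4,n/r)$. One variable of Lemma~\ref{lem:digits} holds the values of $\lfloor\log_3(M^q-1)\rfloor$ vertices, as its lowest ternary digits. Together the variables hold
\[q^2M\lfloor\log_3(M^q-1)\rfloor=\Omega(q^3M\log M)=\Omega(F(n,r))\]
vertices. Each edge becomes a set of forbidden pairs of values for two variables, which may coincide. Apply Lemma~\ref{lem:digits}, and pad the rank threshold from $24q+14$ to $r$. The result has at most $8qM+r\le n$ columns, and we repeat columns to reach $n$. The time used is $2^rM^{O(q)}=2^{O(n)}$. This proves the claim.

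Now let $r(n)$ be regular. Given a constraint graph with $N$ vertices, $N$ large, take the least large $n$ with $\gamma F(n,r(n))\ge N$. By regularity $F(n,r(n))=O(N)$, with an absolute implied constant. Since $F(n,r)=\Omega(n\log n)$ throughout the range $3\le r\le n/2$, we have $n=o(N)$. An algorithm as in the theorem would therefore decide satisfiability in time $2^{O(cN)+o(N)}$. For small $c$ this contradicts Fact~\ref{f:eth}.\qed

\section{An algorithm that matches the lower bounds}

We now prove Theorem~\ref{thm:algo}. We use the following result of Renegar~\cite{Renegar}. Given $s$ polynomials of degree at most $d$ in $k$ real variables, with coefficients in $\{0,\pm1\}$ and $d\ge2$, all the sign vectors that they attain can be listed in time $(sd)^{O(k)}$.

Apply this to the $\binom nr$ maximal minors of an $r\times n$ matrix of variables, and keep the sign vectors that have no zero. This lists the order types of $n$ vectors in general position in $\R^r$, in time $\binom nr^{O(rn)}$. If $\minrank(S)\le r$, then after a small perturbation the columns of a realization have one of these order types.

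For each order type, test the rows of $S$ one at a time. By Fact~\ref{f:gordan} and Carath\'eodory's theorem, a row fails to be realizable exactly when some $r+1$ columns have a dependency whose signs agree with that row. By Cramer's rule, the order type determines the signs of these dependencies. So a row can be tested in time $\binom n{r+1}n^{O(1)}$. Accept if some order type passes all the rows.

Finally, for $r\le n/2$ we have $\log\binom nr=O(r\log(n/r))$, which gives the second form of the bound.\qed

\section{Open problems}

\begin{enumerate}
\item Does rank $\le3$ need time $n^{\Omega(n)}$ on $n\times n$ matrices? Our reduction uses a superlinear number of rows.
\item Can the minimum rank of an $n\times n$ sign pattern matrix be computed in time $2^{n^{2-\epsilon}}$ for some $\epsilon>0$?
\item Does stretchability of $n$ pseudolines need time $n^{\Omega(n)}$? There the whole order type is given, whereas our matrices leave part of it free.
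\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Alon} N.~Alon. The number of polytopes, configurations and real matroids. \emph{Mathematika}, 33:62--71, 1986.

\bibitem{AMY} N.~Alon, S.~Moran and A.~Yehudayoff. Sign rank versus VC dimension. In \emph{COLT}, 2016. arXiv:1503.07648.

\bibitem{Basri} R.~Basri, P.~Felzenszwalb, R.~Girshick, D.~Jacobs and C.~Klivans. Visibility constraints on features of 3D objects. In \emph{CVPR}, 2009.

\bibitem{BK} A.~Bhangale and S.~Kopparty. The complexity of computing the minimum rank of a sign pattern matrix. arXiv:1503.04486, 2015.

\bibitem{OM} A.~Bj\"orner, M.~Las Vergnas, B.~Sturmfels, N.~White and G.~Ziegler. \emph{Oriented Matroids}. Cambridge University Press, second edition, 1999.

\bibitem{Cygan} M.~Cygan, F.~Fomin, A.~Golovnev, A.~Kulikov, I.~Mihajlin, J.~Pachocki and A.~Soca{\l}a. Tight lower bounds on graph embedding problems. \emph{J.~ACM}, 64(3), 2017.

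\bibitem{GP} J.~Goodman and R.~Pollack. Upper bounds for configurations and polytopes in $\R^d$. \emph{Discrete Comput.\ Geom.}, 1:219--227, 1986.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J.~Comput.\ System Sci.}, 63:512--530, 2001.

\bibitem{KY} D.~Kunisky and X.~Yu. The sum-of-squares complexity of linear-algebraic principles. arXiv:2611.05250, 2026.

\bibitem{Mnev} N.~Mn\"ev. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In \emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math.\ 1346, 527--543, 1988.

\bibitem{Renegar} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{J.~Symbolic Comput.}, 13:255--299, 1992.

\bibitem{Shor} P.~Shor. Stretchability of pseudolines is NP-hard. In \emph{Applied Geometry and Discrete Mathematics}, DIMACS Series 4, 531--554, 1991.

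\bibitem{TW} Efficient algorithms for minrank and index coding for low-treewidth graphs. arXiv:2612.09939, 2026.

\end{thebibliography}

\end{document}
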